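# Minimax Q Learning With Arbitrarily Long Policy Evaluation: Sharp Conditions on Evaluation Depth and Replay Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimax Q network (M2QN) learning solves a two-player zero-sum Markov game (TZMG) by running generalized policy iteration (GPI) on replayed transitions. Its tabular convergence theorem covers one evaluation iteration per policy, and longer evaluation was left open. This article treats evaluation lengths that may be unbounded and chosen from the data, with any first-in-first-out replay memory. There are three results. 1) Under the original learning-rate and exploration conditions, M2QN converges almost surely for every bounded evaluation length. For a discount γ > 1/2, it still converges if one evaluation asymptotically overwrites at most a fraction (1−γ)/γ of each table entry. 2) If exploration is persistent and the product of learning rate and memory length diverges, it converges for all evaluation lengths, even under nonstationary behavior. 3) A family of ring games shows that the constant (1−γ)/γ is exact and that a bounded product is insufficient.**

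***Index Terms*—Experience replay, generalized policy iteration, Markov game, Nash equilibrium, stochastic approximation, zero sum.**

## I. Introduction

Zero-sum Markov games model two players who steer one system toward opposite goals [2]. When the model is unknown, minimax-Q learning [3] estimates the equilibrium from play, and its convergence follows from the contraction of the minimax operator [4]. GPI instead freezes a policy, evaluates it for $n$ iterations, and then improves it. With a known model and synchronous updates, its convergence is well understood [5], [6].

Zhu and Zhao [1] combined GPI with experience replay and a target network to obtain M2QN. Their main theorem [1, Th. 3] states that the tabular algorithm converges with probability one (w.p.1) when $n=1$. They left $n>1$ open. Two obstacles stand in the way of a general answer.

The first is asynchrony. Williams and Baird [7] showed that asynchronous policy iteration can cycle, and Bertsekas [8] adapted their example to Q values. Known remedies restrict the initial table or change the evaluation operator [9], [10]. For the related Monte Carlo method, convergence holds under uniform updates [11] and under updates that are uniform within each state [12], but it can fail for fixed nonuniform frequencies [13]. Recent work on target update schedules [14] freezes the table inside the optimality operator, which corresponds to $n=1$.

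The second obstacle is data reuse. The proof in [1] averages a replayed target over the true transition law. This step needs justification, because a stored transition may already have influenced the target table. Szlak and Shamir [15] account for reuse in Q-learning with unlimited memory and a covering-time assumption. Finite memories are studied for temporal-difference and actor–critic methods in [16] and [17]. Experiments in [18] indicate that a larger memory damps oscillations of the sampling distribution.

This article removes both obstacles without changing the M2QN update. Let $\alpha_t$ be the learning rate and $W_t$ the memory length. Let the *evaluation depth* $\theta$ be the largest fraction of an entry that one evaluation overwrites in the limit.

1) Under the conditions of [1], M2QN converges if $\theta<(1-\gamma)/\gamma$, and also at equality when $\gamma>1/2$ (Theorem 1). Bounded $n$ is the special case $\theta=0$.
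2) With persistent exploration and $\alpha_tW_t\to\infty$, it converges for every sequence of evaluation lengths. For stationary irreducible behavior and nonincreasing rates, any memory suffices (Theorem 2).
3) For nonincreasing rates with $\alpha_tW_t$ bounded, it can fail as soon as depths above $(1-\gamma)/\gamma$ are allowed, despite persistent exploration (Theorem 3).

To our knowledge, both the exact depth threshold and the fact that replay alone rules out Williams–Baird cycling are new, even for a single agent.

Section II fixes the setting. Section III analyzes a deterministic form of asynchronous GPI, and Section IV reduces M2QN to it. Section V constructs the counterexample, and Section VI concludes.

## II. Preliminary

### A. Game and Minimax Operators

Consider a finite TZMG $(\mathcal S,\mathcal A,\mathcal O,\mathcal P,\mathcal R,\gamma)$ with deterministic rewards and $\gamma\in(0,1)$. An element $x=(s,a,o)$ of $\mathcal X=\mathcal S\times\mathcal A\times\mathcal O$ is called an *entry*. For a table $Q$ and a stationary mixed policy $\pi$, put

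$$
\mathcal V_\pi Q(s)=\min_o\sum_a\pi(a|s)Q(s,a,o),\qquad \mathcal VQ(s)=\max_\pi\mathcal V_\pi Q(s),
$$

$$
\mathcal T_\pi Q=\mathcal R+\gamma\mathcal P\mathcal V_\pi Q,\qquad \mathcal TQ=\mathcal R+\gamma\mathcal P\mathcal VQ.
$$

A policy is *greedy* for $Q$ if $\mathcal V_\pi Q=\mathcal VQ$. The minimax table $Q^*$ is the unique fixed point of $\mathcal T$ [2], and $V^*=\mathcal VQ^*$.

We write $\|\cdot\|$ for the maximum norm and $\|f\|_+=\max\{0,\max_xf(x)\}$. Vector inequalities and products are entrywise. We repeatedly use

$$
\mathcal V_\pi Q-\mathcal V_\pi Q'\le\|Q-Q'\|_+,\qquad \mathcal VQ-\mathcal VQ'\le\|Q-Q'\|_+. \tag{1}
$$

### B. Tabular M2QN

Fix an initial table $Q_0$, a batch size $m$, a target period $T$, and deterministic rates $\alpha_t\in(0,1)$. The memory lengths are deterministic, with $W_0=1$ and $W_{t+1}-W_t\in\{0,1\}$. At step $t$, the memory holds the transitions indexed by

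$$
I_t=\{b_t,\ldots,t\},\qquad b_t=t-W_t+1.
$$

This covers unlimited memory, fixed capacity, and no replay.

The policy is refreshed at $t_0=0$ and $t_{k+1}=t_k+n_kT$. The positive integer $n_k$ is chosen at time $t_k$ and may depend on the history. For $t_k\le t<t_{k+1}$, the evaluated policy $\pi_t$ is one fixed greedy policy for $Q_{t_k}$. The target table is $\bar Q_t=Q_{T\lfloor t/T\rfloor}$.

At step $t$, an entry $x_t$ is played by any history-dependent rule, and resets are allowed. Let $\mathcal F_t$ be the history up to this point. Given $\mathcal F_t$, the successor $y_t$ has law $\mathcal P(\cdot|x_t)$. Indices $j_1,\ldots,j_m$ are then drawn, each uniform on $I_t$ given $\mathcal F_t$ and $y_t$. The update is

$$
Q_{t+1}(x)=Q_t(x)+\frac{\alpha_t}{m}\sum_{l=1}^m\mathbf 1\{x_{j_l}=x\}\big[\mathcal R(x)+\gamma v_t(y_{j_l})-Q_t(x)\big], \tag{2}
$$

where $v_t=\mathcal V_{\pi_t}\bar Q_t$. The convergence proofs use only that $v_t$ is $\mathcal F_t$-measurable and satisfies

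$$
\|v_t\|\le\|\bar Q_t\|,\qquad \|v_t-\mathcal V_{\pi_t}Q_t\|\le\|\bar Q_t-Q_t\|. \tag{3}
$$

They therefore also cover the double Q-learning target of [1, Sec. IV-D]. With $D=\max\{\|Q_0\|,\|\mathcal R\|/(1-\gamma)\}$, induction gives $\|Q_t\|\le D$ and $\|Q_{t+1}-Q_t\|\le2D\alpha_t$.

Let $\chi_t(x)$ and $p_t(x)$ be the fractions of the minibatch and of the memory occupied by $x$. **Throughout, we assume $\sum_t\alpha_t^2<\infty$.** The exploration condition is

$$
\sum_t\alpha_t\chi_t(x)=\infty\qquad\text{for all }x. \tag{4}
$$

These two conditions are equivalent to those of [1, Th. 3], namely $\sum_i\beta_i(x)^2<\infty$ and $\sum_i\beta_i(x)=\infty$ for all $x$. There, $\beta_i=1-\prod_t(1-\alpha_t\chi_t)$, with $t$ ranging over the $i$th target period. The equivalence follows from $\max_t\alpha_t\chi_t\le\beta_i\le\sum_t\alpha_t\chi_t$ and $\sum_x\chi_t(x)=1$.

*Definition 1 (Evaluation Depth):* The depth of a run is

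$$
\theta=\limsup_{k\to\infty}\max_x\Big[1-\prod_{t=t_k}^{t_{k+1}-1}\big(1-\alpha_t\chi_t(x)\big)\Big]\in[0,1].
$$

### C. Averaging Recursions

For weights $\lambda_t\in[0,1]$ and times $u\le t$, write

$$
\rho_{u,t}=\prod_{j=u}^{t-1}(1-\lambda_j),\qquad \nu_{j,t}=\lambda_j\rho_{j+1,t},\qquad A(u,t)=\sum_{j=u}^{t-1}\alpha_j.
$$

Then $\sum_{j=u}^{t-1}\nu_{j,t}=1-\rho_{u,t}$. The following fact is standard.

*Lemma 1:* Suppose that $\sum_t\lambda_t=\infty$, that $\sum_tw_t$ converges, and that $z_{t+1}\le(1-\lambda_t)z_t+\lambda_tf_t+w_t$ for large $t$. Then $\limsup z_t\le\limsup f_t$.

*Proof:* Put $r_t=\sum_{j\ge t}w_j$, which tends to zero. Then

$$
z_{t+1}+r_{t+1}\le(1-\lambda_t)(z_t+r_t)+\lambda_t(f_t+r_t).
$$

Unroll this from a large time $u$, and use $\rho_{u,t}\to0$ as $t\to\infty$. ■

## III. Asynchronous Generalized Policy Iteration

### A. Perturbed Iteration

This section is deterministic. Take weights $0\le\lambda_t(x)\le\alpha_t$ with $\sum_t\lambda_t(x)=\infty$ for every $x$. Take policies $\pi_t$ that are constant between refresh times. A bounded sequence of tables $U_t$ is a *perturbed GPI sequence* if

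$$
U_{t+1}=(1-\lambda_t)U_t+\lambda_t(\mathcal T_{\pi_t}U_t+\eta_t), \tag{5}
$$

$$
\eta_t\to0,\qquad \mathcal VU_{t_k}-\mathcal V_{\pi_{t_k}}U_{t_k}\to0. \tag{6}
$$

Its depth is $\theta=\limsup_k\max_x[1-\rho_{t_k,t_{k+1}}(x)]$. Define

$$
e_t=\|V^*-\mathcal V_{\pi_t}U_t\|_+,\qquad L=\limsup_te_t,
$$

$$
\Delta=\limsup_k\max_{t_k\le t\le t_{k+1}}\|U_{t_k}-U_t\|_+.
$$

The number $\Delta$ measures how far the table falls during an evaluation. It is the only possible source of error.

*Lemma 2:* We have $\|U_t-Q^*\|_+\to0$ and $\limsup\|Q^*-U_t\|_+\le\gamma L$. Moreover, as $k\to\infty$,

$$
e_t\le\gamma L+\|U_{t_k}-U_t\|_++o(1)\qquad\text{uniformly for }t_k\le t<t_{k+1}. \tag{7}
$$

Consequently, $(1-\gamma)L\le\Delta$, and $U_t\to Q^*$ if $L=0$.

*Proof:* By (1),

$$
\mathcal T_{\pi_t}U_t-Q^*\le\mathcal TU_t-\mathcal TQ^*\le\gamma\|U_t-Q^*\|_+.
$$

By Lemma 1, the finite number $\limsup\|U_t-Q^*\|_+$ is at most $\gamma$ times itself, so it is zero. The second claim follows from Lemma 1 and $Q^*-\mathcal T_{\pi_t}U_t\le\gamma e_t$. Finally, (1) and (6) give

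$$
\mathcal V_{\pi_t}U_t\ge V^*-\|Q^*-U_{t_k}\|_+-\|U_{t_k}-U_t\|_+-o(1),
$$

which yields (7). ■

### B. Evaluation of Limited Depth

*Proposition 1:* A perturbed GPI sequence converges to $Q^*$ if

$$
\theta<\frac{1-\gamma}{\gamma}\qquad\text{or}\qquad\theta=\frac{1-\gamma}{\gamma}<1. \tag{8}
$$

*Proof:* Suppose $L>0$. Here, $o(1)$ tends to zero as $k\to\infty$, uniformly over the $k$th evaluation. Put $d_t=U_{t_k}-U_t$. Unrolling (5) and using $U_{t_k}\le Q^*+o(1)$ gives

$$
d_t(x)\le\gamma\sum_{j=t_k}^{t-1}\nu_{j,t}(x)e_j+o(1). \tag{9}
$$

The weights sum to at most $\theta+o(1)$, and $e_j\le L+o(1)$. Hence $(1-\gamma)L\le\Delta\le\gamma\theta L$, which is impossible in the first case of (8).

In the second case, let $\tau_x$ be the first $t\in[t_k,t_{k+1}]$ with $1-\rho_{t_k,t}(x)\ge\theta/2$, or infinity if there is none. List the entries as $x^1,\ldots,x^{|\mathcal X|}$ in nondecreasing order of $\tau_x$. Define the decreasing positive constants

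$$
\delta_0=\gamma\theta L/2,\qquad\delta_i=\delta_{i-1}\,\gamma\theta(1-\theta)/2.
$$

By (9), every $x$ satisfies $d_t(x)\le\gamma\theta L-\delta_0+o(1)$ for $t<\tau_x$. We show by induction on $i$ that $d_t(x^i)\le\gamma\theta L-\delta_i+o(1)$ throughout the evaluation. Only $t\ge\tau_{x^i}$ needs attention.

At a time $j<\tau_{x^i}$, each entry $x$ either precedes $x^i$ in the list or has $j<\tau_x$. Thus $\|d_j\|_+\le\gamma\theta L-\delta_{i-1}+o(1)$. Since $\gamma(1+\theta)=1$, inequality (7) gives $e_j\le L-\delta_{i-1}+o(1)$. In (9) for $x=x^i$, these times carry total weight

$$
\big(1-\rho_{t_k,\tau_x}(x)\big)\rho_{\tau_x,t}(x)\ge\theta(1-\theta)/2-o(1).
$$

This completes the induction. Hence $\Delta\le\gamma\theta L-\delta_{|\mathcal X|}<(1-\gamma)L$, contradicting Lemma 2. ■

### C. Evaluation of Any Depth

Analyses of synchronous GPI show that the Bellman residual becomes one-sided [6], [11]. We aim at the same property, but unequal update rates break the usual residual recursion. We therefore contract the *speed* at which the table can fall.

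Each entry is an average of past targets. Its *age* is defined by

$$
H_0=0,\qquad H_{t+1}=(1-\lambda_t)H_t+\alpha_t. \tag{10}
$$

In statements about two times $u\le t$, the term $o(1)$ now tends to zero as $u\to\infty$, uniformly in $t\ge u$.

*Proposition 2:* Suppose that $H_t$ is bounded and that, for some $0\le\kappa<(1-\gamma)/\gamma$,

$$
H_u-H_t\le\kappa A(u,t)+o(1). \tag{11}
$$

Then the perturbed GPI sequence converges to $Q^*$, whatever the refresh times are.

*Proof:* Call $\sigma>0$ *admissible* if $\|U_u-U_t\|_+\le\sigma A(u,t)+o(1)$. Some $\sigma$ is admissible, because $\|U_{t+1}-U_t\|=O(\alpha_t)$. Fix an admissible $\sigma$, and put $G_t=\mathcal T_{\pi_t}U_t$.

*Step 1: The targets fall at speed at most $\gamma\sigma$.* Let $r$ be the last refresh time in $(u,t]$, or $r=u$ if there is none. Then $\pi_r=\pi_t$, and $\mathcal V_{\pi_u}U_r\le\mathcal V_{\pi_r}U_r+o(1)$ by (6). Applying (1) on $[u,r]$ and on $[r,t]$ gives

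$$
G_u-G_t\le\gamma\|U_u-U_r\|_++\gamma\|U_r-U_t\|_++o(1)\le\gamma\sigma A(u,t)+o(1).
$$

Only the last refresh enters this estimate, so the errors in (6) do not accumulate.

*Step 2: The residual is bounded by speed times age.* Unrolling (5) gives

$$
U_t-G_t=\rho_{0,t}(U_0-G_t)+\sum_{u<t}\nu_{u,t}(G_u-G_t+\eta_u).
$$

Exchanging the order of summation gives

$$
\sum_{u<t}\nu_{u,t}A(u,t)=\sum_{j<t}\alpha_j(\rho_{j+1,t}-\rho_{0,t})\le H_t.
$$

As $t\to\infty$, both $\rho_{0,t}$ and each fixed weight $\nu_{u,t}$ vanish. Step 1 therefore yields

$$
U_t-G_t\le\gamma\sigma H_t+o(1). \tag{12}
$$

*Step 3: The speed contracts.* By (10), $\sum_{j=u}^{t-1}\lambda_jH_j=A(u,t)+H_u-H_t$. With (11) and (12), this gives

$$
U_u-U_t=\sum_{j=u}^{t-1}\lambda_j(U_j-G_j-\eta_j)\le\big(\gamma(1+\kappa)\sigma+o(1)\big)A(u,t)+o(1).
$$

Every number above $\gamma(1+\kappa)\sigma$ is thus admissible. Since $\gamma(1+\kappa)<1$, every positive number is admissible. Boundedness of $H_t$ and (12) now imply $\|U_t-G_t\|_+\to0$.

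*Step 4: Long evaluations do no harm.* Fix $\varepsilon>0$. For large $k$, we have $U_{t_k}\le G_{t_k}+\varepsilon$ and $\|\eta_t\|\le\varepsilon$ for $t\ge t_k$. If $t_k\le t<t_{k+1}$ and $U_t\ge U_{t_k}-2\varepsilon/(1-\gamma)$, then

$$
G_t+\eta_t\ge G_{t_k}-\frac{2\gamma\varepsilon}{1-\gamma}-\varepsilon\ge U_{t_k}-\frac{2\varepsilon}{1-\gamma}.
$$

The same lower bound then holds for $U_{t+1}$. By induction, $\Delta\le2\varepsilon/(1-\gamma)$. Hence $\Delta=0$, and Lemma 2 applies. ■

## IV. Convergence of Minimax Q Network Learning

### A. Noise of Experience Replay

Replay errors are not martingale differences, because successive memories overlap. The next lemma, proved in the Appendix, handles the overlap.

*Lemma 3:* Let $\zeta_j$ be uniformly bounded random vectors that are $\mathcal F_{j+1}$-measurable and satisfy $\mathbb E[\zeta_j|\mathcal F_j]=0$, for any filtration $(\mathcal F_j)$. Let $\tilde v_t$ be uniformly bounded and $\mathcal F_{b_t}$-measurable. Then, w.p.1, the following series converges:

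$$
\sum_t\frac{\alpha_t}{W_t}\Big\langle\tilde v_t,\sum_{j\in I_t}\zeta_j\Big\rangle.
$$

We also use the discrete Hardy–Littlewood inequality [19]. For $f\in\ell^2(\mathbb Z)$ and an absolute constant $C_0$,

$$
f^\star(t)=\sup_{r\ge1}\frac1r\sum_{|j-t|\le r}|f_j|\qquad\text{satisfies}\qquad\|f^\star\|_2\le C_0\|f\|_2. \tag{13}
$$

Sequences are extended by zero to negative indices. The reduction below subtracts an auxiliary noise recursion, as in [20].

*Lemma 4:* Put $\lambda_t=\alpha_tp_t$. W.p.1, replacing $\alpha_t\chi_t$ by $\lambda_t$ changes neither the validity of (4) nor the value of $\theta$. Moreover, w.p.1 on the event (4), there is a perturbed GPI sequence $U_t$ with weights $\lambda_t$ and the policies of the run such that $Q_t-U_t\to0$.

*Proof:* The series $\sum_t\alpha_t(\chi_t-p_t)$ is an $L^2$-bounded martingale, so it converges. Together with $\log(1-w)=-w+O(w^2)$ as $w\to0$, this proves the first statement.

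Fix $x$, and suppress it in $\lambda_t$ and $p_t$. Define vectors indexed by $y\in\mathcal S$:

$$
\zeta_j(y)=\mathbf 1\{x_j=x\}\big(\mathbf 1\{y_j=y\}-\mathcal P(y|x)\big),\qquad Z_t=\sum_{j\in I_t}\zeta_j.
$$

Separating the minibatch in (2) from its conditional mean gives

$$
Q_{t+1}(x)=(1-\lambda_t)Q_t(x)+\lambda_t(\mathcal R+\gamma\mathcal Pv_t)(x)+\omega_t,
$$

$$
\omega_t=\alpha_t\xi_t+\gamma\frac{\alpha_t}{W_t}\langle v_t,Z_t\rangle.
$$

The $\xi_t$ are bounded martingale differences, so $\sum_t\alpha_t\xi_t$ converges.

We next predict $v_t$ from the time at which the oldest stored entry was played. Set

$$
\tilde v_t=\begin{cases}\mathcal VQ_{b_t},&\text{if }(b_t,t]\text{ contains a refresh time},\\ \mathcal V_{\pi_{b_t}}Q_{b_t},&\text{otherwise}.\end{cases}
$$

The first refresh time after $b_t$ is known at $b_t$, so $\tilde v_t$ is $\mathcal F_{b_t}$-measurable. By Lemma 3, $\sum_t(\alpha_t/W_t)\langle\tilde v_t,Z_t\rangle$ converges.

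Any two tables with indices in $[b_t-T,t]$ differ by at most $2DA(b_t-T,t)$. If $r$ is the last refresh time in $(b_t,t]$, then $\mathcal V_{\pi_t}Q_r=\mathcal VQ_r$. In both cases, (1) and (3) give

$$
\|v_t-\tilde v_t\|\le q_t:=\min\{2D,\ 6DA(b_t-T,t)\}.
$$

The numbers $q_t$ are deterministic, and $q_t/W_t\le6D(T+1)\alpha^\star(t)$. By (13) and the Cauchy–Schwarz inequality,

$$
\sum_t\alpha_tq_t/W_t<\infty. \tag{14}
$$

Fix $\varepsilon\in(0,1]$. Since $e^w\le1+w+w^2$ for $|w|\le1$,

$$
\mathbb E\big[e^{\pm\varepsilon\zeta_j(y)}\big|\mathcal F_j\big]\le e^{\varepsilon^2\mathbf 1\{x_j=x\}}.
$$

Iterated conditioning over $I_t$ gives $\mathbb E\exp(\pm\varepsilon Z_t(y)-\varepsilon^2W_tp_t)\le1$. Because $\max(w,0)\le e^{\varepsilon w}/\varepsilon$, there are variables $Y_t\ge0$ with

$$
\|Z_t\|_1\le|\mathcal S|\varepsilon W_tp_t+Y_t,\qquad\mathbb EY_t\le2|\mathcal S|/\varepsilon.
$$

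It follows that

$$
\frac{\alpha_t}{W_t}\big|\langle v_t-\tilde v_t,Z_t\rangle\big|\le2D|\mathcal S|\varepsilon\lambda_t+\frac{\alpha_tq_t}{W_t}Y_t.
$$

The last term is summable w.p.1 by (14). Thus each of $\omega_t$ and $-\omega_t$ is at most $2D|\mathcal S|\varepsilon\lambda_t$ plus the term of a convergent series.

Define $z_0(x)=0$ and $z_{t+1}(x)=(1-\lambda_t)z_t(x)+\omega_t$. On the event (4), Lemma 1 gives $\limsup|z_t(x)|\le2D|\mathcal S|\varepsilon$. Taking $\varepsilon=1,1/2,1/3,\ldots$ shows that $z_t\to0$.

The bounded sequence $U_t=Q_t-z_t$ satisfies (5) with $\eta_t=\gamma\mathcal P(v_t-\mathcal V_{\pi_t}U_t)$. By (3) and $\|\bar Q_t-Q_t\|\to0$, we have $\eta_t\to0$. The second limit in (6) holds because $\pi_{t_k}$ is greedy for $Q_{t_k}$. ■

### B. Convergence Under General Exploration

*Theorem 1:* In every finite TZMG, and for every memory of Section II-B, tabular M2QN satisfies $Q_t\to Q^*$ w.p.1 on the event that (4) and (8) hold. In particular, given (4), each of the following is sufficient.

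1) The sequence $n_k$ is bounded.
2) The discount satisfies $\gamma<1/2$, and $n_k$ is arbitrary.
3) The discount satisfies $\gamma>1/2$, the rates are nonincreasing, and
$$
\limsup_k\,n_kT\alpha_{t_k}\le\log\frac{\gamma}{2\gamma-1}.
$$

*Proof:* The first statement combines Lemma 4 with Proposition 1. In case 1), $\theta=0$ because $\alpha_t\to0$. In case 2), $\theta\le1<(1-\gamma)/\gamma$. In case 3),

$$
\theta\le1-\exp\big(-\limsup_kA(t_k,t_{k+1})\big)\le\frac{1-\gamma}{\gamma}<1.\qquad■
$$

Case 1) contains [1, Th. 3] and answers the question left open there. Case 3) allows the evaluation length to grow in proportion to $1/\alpha_t$.

### C. Convergence for All Evaluation Lengths

A long memory makes the replay frequencies change slowly, however abruptly the players change their behavior. Define

$$
c=\liminf_t\min_xp_t(x),\qquad\Lambda=\liminf_t\alpha_tW_t.
$$

Exploration is called *persistent* if $c>0$.

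*Theorem 2:* Let the game, the initial table, and the sequence $n_k$ be arbitrary.

1) We have $Q_t\to Q^*$ w.p.1 on the event that $c>0$ and
$$
\Lambda c^2>\frac{\gamma}{1-\gamma}. \tag{15}
$$
In particular, persistent exploration suffices when $\alpha_tW_t\to\infty$.
2) Suppose that $(x_t)$ is an irreducible time-homogeneous Markov chain on $\mathcal X$, and that $\alpha_t$ is nonincreasing with $\sum_t\alpha_t=\infty$. Then $Q_t\to Q^*$ w.p.1 for every memory.

*Proof:* Put $\lambda_t=\alpha_tp_t$. By Lemma 4 and Proposition 2, it suffices to show that $\sum_t\lambda_t=\infty$, that $H_t$ is bounded, and that (11) holds. Fix an entry $x$.

*Part 1).* Since $W_t\le t+1$ and $\Lambda,c>0$, we have $\sum_t\lambda_t=\infty$. Choose $0<c'<c$ and $0<\Lambda'<\Lambda$ such that

$$
\kappa_0:=\frac1{\Lambda'c'^2}<\frac{1-\gamma}{\gamma}.
$$

Writing $\alpha_t=\lambda_t/p_t$ in (10), Lemma 1 gives $\limsup H_t\le1/c$. For large $t$, we therefore have $H_t\le1/c'$, $p_t\ge c'$, and

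$$
|p_{t+1}-p_t|\le1/W_t\le\alpha_t/\Lambda'.
$$

Consequently,

$$
p_{t+1}H_{t+1}\le p_tH_{t+1}+\frac{\alpha_t}{\Lambda'c'}\le(1-\lambda_t)p_tH_t+\lambda_t(1+\kappa_0).
$$

Lemma 1 gives $\limsup p_tH_t\le1+\kappa_0$. Since $H_t-H_{t+1}=\alpha_t(p_tH_t-1)$, condition (11) holds for any $\kappa$ strictly between $\kappa_0$ and $(1-\gamma)/\gamma$.

*Part 2).* Let $\mathcal K$ be the transition matrix of the chain, and let $d>0$ be the stationary probability of $x$. By irreducibility, the Poisson equation $\phi-\mathcal K\phi=\mathbf 1_{\{x\}}-d$ has a solution. With $\zeta_j=\phi(x_{j+1})-\mathcal K\phi(x_j)$,

$$
\lambda_t-\alpha_td=\frac{\alpha_t}{W_t}\sum_{j\in I_t}\zeta_j+\frac{\alpha_t}{W_t}\big(\phi(x_{b_t})-\phi(x_{t+1})\big).
$$

The first term forms a convergent series by Lemma 3, applied in the filtration of the chain. If $W_t\to\infty$, the second term is $o(\alpha_t)$. Otherwise, $W_t$ is eventually constant, and the second term forms a convergent series by Dirichlet's test.

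In both cases, there is a convergent series $\sum_tw_t$ such that, for every $\varepsilon\in(0,d)$ and all large $t$,

$$
\frac{\lambda_t-w_t}{d+\varepsilon}\le\alpha_t\le\frac{\lambda_t-w_t}{d-\varepsilon}.
$$

Thus $\sum_t\lambda_t=\infty$. Substituting these bounds into (10) and applying Lemma 1 to $\pm H_t$ gives $H_t\to1/d$. Hence (11) holds with $\kappa=0$. ■

For example, [1, Algorithm 1] never discards a transition. With $\alpha_t=(t+2)^{-\omega}$ and $1/2<\omega<1$, its tabular form converges for all evaluation lengths whenever each entry is played with positive lower frequency. The frequencies need not converge. The next section shows that this statement is false for $\omega=1$ when $\gamma>1/2$.

## V. Counterexample

*Theorem 3:* Let $\gamma>1/2$, $(1-\gamma)/\gamma<\theta_0\le1$, and $\varepsilon_0\in(0,1)$. Fix $m$, $T$, a memory, and nonincreasing rates such that

$$
\sum_t\alpha_t=\infty,\qquad\bar\Lambda:=\sup_t\alpha_tW_t<\infty.
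$$

There are a finite TZMG with discount $\gamma$, an initial table, a deterministic trajectory without resets, and a deterministic sequence $n_k$ with the following properties.

1) Every entry is played with bounded gaps. In particular, $c>0$ if $W_t\to\infty$.
2) W.p.1, condition (4) holds and $\theta\le\theta_0$.
3) With probability at least $1-\varepsilon_0$, the sequence $Q_t$ has no limit, and $\pi_{t_k}$ is suboptimal infinitely often.

The proof occupies the next three subsections. The idea of sending an error around a ring is due to Williams and Baird [7]. To reach the exact threshold, we amplify the error along a long chain and keep a supply of nearly equal suboptimal actions, so that the amplification can be repeated.

### A. Ring Game

Fix $\vartheta$ with $(1-\gamma)/\gamma<\vartheta<\theta_0$. Since $\gamma/(1-\gamma\vartheta)>1$, there are integers $\ell\ge2$ and $K\ge1$, and a number $0<\delta\le\gamma\vartheta/2$, such that

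$$
\big(1-(1-\vartheta)^K\big)\,\gamma\sum_{j=0}^{\ell-1}(\gamma\vartheta)^j\ge1+2\delta. \tag{16}
$$

Put $N=\ell+2$, $J=K\ell$, $\iota=\delta/(2J)$, and $\bar C=2/(1-\gamma)$. Let $B\ge2N$ be a multiple of $NT$, to be chosen later.

The states are the residues modulo $N$, and every play moves state $i$ to $i-1$. The action sets are $\mathcal A=\{0,\ldots,J\}$ and $\mathcal O=\{0,\ldots,B^2\}$. With $g_0=0$ and $g_a=1+2\iota a$ for $a\ge1$, the rewards are

$$
\mathcal R(i,a,0)=-g_a,\qquad\mathcal R(i,a,o)=\bar C\quad(o\ge1).
$$

Then $Q^*=\mathcal R$, and $a=0$ is the only optimal action.

The inequalities $-\bar C\le Q(i,a,0)\le0$ and $Q(i,a,o)\ge2$ for $o\ge1$ are preserved by (2). We start with a table satisfying them, so the minimum over $o$ is always attained at $0$. Only the *costs* $C(i,a)=-Q(i,a,0)$ then affect the targets, and a greedy policy selects actions of least cost.

### B. Ideal Cycle

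An *ideal update* of $(i,a)$ under a deterministic policy $\pi$ is

$$
C(i,a)\leftarrow(1-\vartheta)C(i,a)+\vartheta\big[g_a+\gamma C(i-1,\pi(i-1))\big]. \tag{17}
$$

It reads the policy only at state $i-1$, and it preserves $g_a\le C(i,a)\le\bar C$.

Call action $a$ at state $i$ *fresh* if $g_a\le C(i,a)\le g_a+\iota$, and *spent* if $C(i,a)\ge1+2\delta$. A state is *clean* if all its actions are fresh. It is at *level* $r<J$ if actions $0,\ldots,r$ are spent and the others are fresh. The greedy action is $0$ at a clean state and $r+1$ at level $r$. In both cases, it wins by a margin of at least $\iota$.

Start with states $0$ and $\ell+1$ clean, and with state $i$ at level $(\ell-i)K$ for $1\le i\le\ell$. For example, give fresh actions cost $g_a$ and spent actions cost $2$. A *round* has two stages.

*Amplification.* Perform $K$ evaluations. Each begins with a policy refresh, updates $(i,\pi(i))$ for $i=2,\ldots,\ell$ in this order, and then updates $(\ell+1,0)$.

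Let $h_i=C(i,\pi(i))$ after these updates. Then $h_1\ge1$, and $h_i\ge1+\gamma\vartheta h_{i-1}$ for $2\le i\le\ell$. In particular, $h_i\ge1+2\delta$ for $2\le i\le\ell$, so each evaluation raises the levels of these states by one. Their levels never exceed $(\ell-1)K<J$. Also, $h_\ell\ge\sum_{j<\ell}(\gamma\vartheta)^j$. By (16), action $0$ at state $\ell+1$ is spent after the $K$ evaluations. That state is then at level $0$.

*Cleaning.* Choose $K'$ with $(1-\vartheta)^{K'}\bar C\le(1-\gamma)\iota$. Perform $K'$ evaluations, each updating every action of state $1$ once. State $0$ is clean, so afterward

$$
C(1,a)-g_a\le(1-\vartheta)^{K'}\bar C+\gamma\iota\le\iota.
$$

Thus state $1$ is clean.

The starting configuration has now been reproduced one state further along the ring. Repeating the shifted round forever defines the *ideal path*. The updated pairs and the actions read are periodic, with a period of $N$ rounds. Let $\Phi$ be the number of updates in a period. It does not depend on $B$.

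The ideal path is stable. Consider a second path with the same start and schedule, in which each update is followed by an error of norm at most $\varepsilon$. As long as the paths are less than $\iota/2$ apart, they read the same greedy actions. Without errors, (17) does not increase their distance. Moreover, each cost is updated at least once in a period, so a period multiplies the distance by at most $1-\vartheta(1-\gamma)$. Errors add at most $\Phi\varepsilon$ per period. Fix $\varepsilon>0$ with

$$
\frac{2\Phi\varepsilon}{\vartheta(1-\gamma)}<\frac\iota2. \tag{18}
$$

By induction, the distance never exceeds the left-hand side of (18).

### C. Realization by Experience Replay

It remains to make (2) perform every ideal update with error at most $\varepsilon$. Put $\tau=-\log(1-\vartheta)$. Divide time into *blocks* of length $B$ and *superblocks* of length $B^2$. Let $t_1$, the end of the initial evaluation, be a large multiple of $B^2$.

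From $t_1$ on, assign one *phase* to each ideal update. A phase is the shortest run of consecutive blocks whose learning rates sum to at least $\tau B$. If its ideal update concerns $(i,a)$, its *designated entry* is $(i,a,0)$. Refresh the policy at the phase boundaries prescribed in Section V-B.

By default, the players choose $(a,o)=(0,1+(t\bmod B^2))$. In particular, no cost changes before $t_1$. From $t_1$ on, there are two exceptions.

- In the first $N$ steps of each block, the designated entry is played once, when its state occurs.
- In the second $N$ steps of each superblock, the next entry of a cyclic list of $\mathcal X$ is played once.

The second exception gives property 1). It also gives $\sum_t\alpha_tp_t(x)=\infty$. This follows from $c>0$ if $W_t\to\infty$, and from bounded gaps and monotone rates if $W_t$ is bounded. By Lemma 4, condition (4) holds w.p.1.

Below, $o(1)$ tends to zero as $t_1\to\infty$ with $B$ fixed, uniformly over phases. The constants in $O(\cdot)$ depend only on $\gamma$, $\vartheta$, and $\bar\Lambda$. For a phase $[u,u')$, define the replay weight of transition $j$ by

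$$
\mu_j=\sum_{t\in[u,u'):\,j\in I_t}\frac{\alpha_t}{W_t}.
$$

We need three properties of these weights. First, $\sum_j\mu_j=A(u,u')=\tau B+o(1)$.

Second, their total variation $\sum_{j\in\mathbb Z}|\mu_{j+1}-\mu_j|$ is $o(1)$. If $W_t\to\infty$, it is at most $2A(u,u')/W_u$. If $W_t$ is eventually constant, then $\mu$ is a moving average of $\alpha_t\mathbf 1\{u\le t<u'\}$, whose total variation is $2\alpha_u$.

Third, old transitions have bounded total weight. For $t\ge u$, the memory contains at most $W_u$ indices below $u$, and it contains none unless $W_t>t-u$. Using $\alpha_t\le\bar\Lambda/W_t$, we obtain

$$
\sum_{j<u}\mu_j\le\bar\Lambda W_u\sum_{i\ge1}\max(W_u,i)^{-2}\le2\bar\Lambda.
$$

A weight differs from its average over an interval containing it by at most the variation on that interval. Averaging over blocks shows that the designated plays of the current phase have total weight $\tau+O(1/B)+o(1)$. It also shows that those of earlier phases have total weight at most $2\bar\Lambda/B+o(1)$. Each entry has at most two other plays per superblock, and these have total weight at most $2\tau/B+o(1)$. Therefore, for every $x$,

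$$
\sum_{t=u}^{u'-1}\alpha_tp_t(x)=\tau\,\mathbf 1\{x\text{ is designated}\}+O(1/B)+o(1). \tag{19}
$$

An evaluation has at most $\Phi$ phases and designates no entry twice. By (19) and Lemma 4, choosing $B$ and then $t_1$ large gives $\theta\le\theta_0$ w.p.1. This proves property 2).

For large $t_1$, Kolmogorov's maximal inequality gives an event of probability at least $1-\varepsilon_0$ on which

$$
\Big|\sum_{t=r}^{r'}\alpha_t(\chi_t-p_t)(x)\Big|\le\frac1B\qquad\text{for all }x\text{ and all }r'\ge r\ge t_1.
$$

On this event, (19) also holds with $\chi_t$ in place of $p_t$. Each undesignated cost then moves by $O(1/B)+o(1)$ during a phase. The target of the designated cost depends only on undesignated costs, and the target table is refreshed when the phase begins. That target is therefore constant up to the same error. Finally, the designated entry satisfies

$$
\prod_{t=u}^{u'-1}(1-\alpha_t\chi_t(x))=1-\vartheta+O(1/B)+o(1).
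$$

Choosing $B$ and then $t_1$ large makes every phase equal to (17) up to an error of at most $\varepsilon$.

By (18), the costs at phase boundaries stay within $\iota/2$ of the ideal path. Thus $C(0,0)$ is infinitely often at most $3\iota/2<1/2$ and infinitely often at least $1$. Every amplification stage evaluates a policy that uses suboptimal actions. This proves property 3) and Theorem 3. ■

### D. Exact Conditions

*Corollary 1:* Fix $\gamma>1/2$, $m$, $T$, a memory, and nonincreasing rates with $\sum_t\alpha_t=\infty$. Say that a condition *guarantees convergence* if $Q_t\to Q^*$ w.p.1 for all finite games, initial tables, behaviors, and sequences $n_k$ that satisfy it w.p.1.

1) Suppose that $\alpha_tW_t$ is bounded, as it is for fixed capacity. For $\theta_0\in[0,1]$, condition (4) together with $\theta\le\theta_0$ guarantees convergence **if and only if** $\theta_0\le(1-\gamma)/\gamma$.
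2) Suppose that $W_t\to\infty$ and that $\alpha_tW_t$ has a limit in $[0,\infty]$. Persistent exploration guarantees convergence **if and only if** this limit is infinite.

*Proof:* Sufficiency follows from Theorems 1 and 2. Necessity in both parts follows from Theorem 3. ■

## VI. Conclusion

Tabular M2QN converges for every fixed evaluation length under the conditions originally proposed for $n=1$. For unbounded lengths and $\gamma>1/2$, the largest depth that is safe under general exploration is exactly $(1-\gamma)/\gamma$. Persistent exploration and a memory much longer than $1/\alpha_t$ remove the depth restriction altogether.

The results are asymptotic and concern lookup tables. The single boundary point $(\gamma,\theta)=(1/2,1)$ is not decided under (4) alone, and the finite constant in (15) is not claimed to be optimal. The counterexample uses scripted play. Whether the particular $\epsilon$-greedy training partner of [1] can sustain such a cycle with a short memory remains open.

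## Appendix

*Proof of Lemma 3:* Here, $C$ denotes finite deterministic constants. For $j\ge0$, put

$$
w_j=\sum_{t:\,|j-t|\le2W_t}\frac{\alpha_t}{W_t}.
$$

For nonnegative $f\in\ell^2$, inequality (13) gives

$$
\sum_jf_jw_j\le2\sum_t\alpha_tf^\star(t)\le2C_0\|\alpha\|_2\|f\|_2.
$$

By duality, $w\in\ell^2$.

Define $h_j=\sum_{t:\,j\in I_t}(\alpha_t/W_t)\tilde v_t$. Every term has $b_t\le j$, so $h_j$ is $\mathcal F_j$-measurable. Also, $\|h_j\|\le Cw_j$. Hence $\sum_j\langle h_j,\zeta_j\rangle$ is an $L^2$-bounded martingale and converges w.p.1. Its partial sum through $u$, minus that of the series in the lemma, equals

$$
E_u=\sum_{t>u:\,b_t\le u}\frac{\alpha_t}{W_t}\Big\langle\tilde v_t,\sum_{j=b_t}^u\zeta_j\Big\rangle.
$$

It remains to show that $E_u\to0$.

Set $u_0=0$ and $u_{i+1}=u_i+W_{u_i}$. Let $M_i$ be the largest norm of a sum of the $\zeta_j$ over a subinterval of $[b_{u_i},u_{i+1})$. This interval has length at most $2W_{u_i}$, so Doob's inequality gives $\mathbb EM_i^2\le CW_{u_i}$.

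Take $u\in[u_i,u_{i+1})$ and an index $t$ occurring in $E_u$. Both $b_t$ and $W_t$ are nondecreasing. Thus $[b_t,u]\subset[b_{u_i},u_{i+1})$, and every $j\in[u_i,u_{i+1})$ satisfies $|j-t|\le W_{u_i}+W_t\le2W_t$. It follows that

$$
|E_u|\le CM_i\underline w_i,\qquad\underline w_i:=\min_{u_i\le j<u_{i+1}}w_j.
$$

Finally,

$$
\sum_i\mathbb E\big[(M_i\underline w_i)^2\big]\le C\sum_iW_{u_i}\underline w_i^2\le C\sum_jw_j^2<\infty.
$$

Therefore, $M_i\underline w_i\to0$ w.p.1, and so $E_u\to0$. ■
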